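\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\LRU}{\textup{\textsc{Lru}}}
\newcommand{\ARC}{\textup{\textsc{Arc}}}
\newcommand{\CAR}{\textup{\textsc{Car}}}
\newcommand{\OPT}{\textup{\textsc{Opt}}}
\newcommand{\CLOCK}{\textup{\textsc{Clock}}}
\newcommand{\Replace}{\textup{\textsc{Replace}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{With Extra Memory, the Competitive Ratios of Unit-Rate ARC and CAR\\
Tend to $3/2$ Times Those of LRU and CLOCK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ARC\ and \CAR\ are adaptive versions of the cache replacement policies
\LRU\ and \CLOCK. Consuegra et al.\ analyzed them with learning rate~1. For a
cache of size $N$ and an offline cache of size $h$, they gave the upper bounds
$12N/(N-h+1)$ and $18N/(N-h+1)$ on the competitive ratios. We determine how
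far these bounds can be improved. For learning rate~1 and $2\le h\le N-4$,
the ratios are
\[
  \frac32\cdot\frac{N}{N-h+1}\quad\text{for \ARC}
  \qquad\text{and}\qquad
  \frac32\cdot\frac{N+h-1}{N-h+1}\quad\text{for \CAR},
\]
up to a factor $1+O(1/(N-h))$. These expressions are $3/2$ times the exact
ratios of \LRU\ and of \CLOCK\ (with pages inserted unmarked). Retuning \ARC\
does not recover the guarantee of \LRU. Constant learning rates $\alpha$ and
$\beta$ give a ratio of at least $3/2$ whenever $N\ge h\ge\alpha+\beta+5$.
Every deterministic rule that adapts only on history hits has a larger ratio
than \LRU\ when $h\ge2$ and $N\ge5h$.
\end{abstract}

\section{Introduction}

The algorithms \ARC\ of Megiddo and Modha \cite{MM03} and \CAR\ of Bansal and
Modha \cite{BM04} divide a cache between pages seen once and pages seen
repeatedly. They remember the names of recently evicted pages, and shift the
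division when one of these is requested again. In experiments they improve on
\LRU\ and \CLOCK, from which they are built. This paper asks what the
adaptation costs in the worst case.

We use the measure of Sleator and Tarjan \cite{ST85}. An online algorithm $A$
has room for $N$ pages, and the optimal offline algorithm \OPT\ has room for
$h\le N$ pages. Both start empty and fetch pages on demand. Let $C_A$ and
$C_{\OPT}$ be their numbers of faults. The {\bf competitive ratio} $\rho_A$
is the infimum of all $c$ for which $C_A-c\,C_{\OPT}$ is bounded above over
all request sequences. Sleator and Tarjan proved that
$\rho_{\LRU}=N/(N-h+1)$, and that no deterministic algorithm does better. In
particular, the ratio of \LRU\ approaches 1 as its memory grows.

The closest earlier work is that of Consuegra, Martinez, Narasimhan,
Rangaswami, Shao and Vietri \cite{CMN15}, who studied \ARC\ and \CAR\ with
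{\bf learning rate 1}. For equal cache sizes they gave a lower bound of $N+1$
and upper bounds of $4N$ and $18N$, and they asked for the true ratios. For
unequal sizes they gave the upper bounds in Table~\ref{tab:res}. We know of
no earlier lower bound for unequal sizes other than the general one of
\cite{ST85}. It therefore remained possible that extra memory helps the
adaptive algorithms as much as it helps \LRU. We show that it does not.

Unless stated otherwise, \ARC\ and \CAR\ have learning rate 1, as in
\cite{CMN15}. We prove the following.
\begin{enumerate}
\item For $2\le h\le N-4$, we give lower and upper bounds for \ARC\ and \CAR\
  (Theorems~\ref{thm:lb} and~\ref{thm:ub}). Together with the next item they
  yield
  \[
    \frac{\rho_{\ARC}}{\rho_{\LRU}}=\frac32+O\Big(\frac1{N-h}\Big),\qquad
    \frac{\rho_{\CAR}}{\rho_{\CLOCK}}=\frac32+O\Big(\frac1{N-h}\Big).
  \]
  For $N=2h\to\infty$, the ratios of \ARC\ and \CAR\ tend to $3$ and $9/2$.
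  The earlier bounds placed the limits in $[2,24]$ and $[2,36]$.
\item \CLOCK, with pages inserted unmarked, has ratio exactly
  $(N+h-1)/(N-h+1)$ for $2\le h\le N$ (Theorems~\ref{thm:clocklb}
  and~\ref{thm:clockub}). This corrects Theorem~6 of \cite{CMN15}.
\item If \ARC\ adapts in constant steps, $\alpha$ upward and $\beta$ downward,
  its ratio is at least $3/2$ for all $N\ge h\ge\alpha+\beta+5$. It is
  strictly larger if $\alpha\ne\beta$ (Theorem~\ref{thm:rates}).
\item Among all deterministic rules that adapt \ARC\ only on history hits,
  the best ratio is $1+(2+o(1))(h-1)/N$ for $h\ge2$ and $N/h\to\infty$
  (Theorems~\ref{thm:rule} and~\ref{thm:fixed}). This is what \LRU\ achieves
  with half the memory.
\end{enumerate}
The variable learning rate recommended in \cite{MM03} is covered only by the
lower bound in the last item.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{2.1}
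\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Upper bound stated in \cite{CMN15} & Lower bound & Upper bound\\
\hline\hline
\LRU\ \cite{ST85} & $\dfrac{N}{N-h+1}$ & $\dfrac{N}{N-h+1}$ & $\dfrac{N}{N-h+1}$\\ \hline
\ARC & $\dfrac{12N}{N-h+1}$ & $\dfrac32\cdot\dfrac{N}{N-h+4}$ & $\dfrac32\cdot\dfrac{N}{N-h-1}$\\ \hline
\CLOCK & $\dfrac{N}{N-h+1}$ & $\dfrac{N+h-1}{N-h+1}$ & $\dfrac{N+h-1}{N-h+1}$\\ \hline
\CAR & $\dfrac{18N}{N-h+1}$ & $\dfrac32\cdot\dfrac{N+h-4}{N-h+4}$ & $\dfrac32\cdot\dfrac{N+h}{N-h-1}$\\ \hline
\end{tabular}
\caption{Competitive ratios for $2\le h\le N-4$. Except for \LRU, the last
two columns are proved here.}
\label{tab:res}
\end{table}

The factor $3/2$ arises as follows. A page that is evicted too early after
its first request causes an extra fault on its second request. Such faults
make up at most a third of the total in the worst case, and an adversary can
sustain that proportion forever. The main work in the upper bound is to show
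that the remaining faults obey essentially the bound of \LRU\ or \CLOCK.

Section~\ref{sec:bg} defines the algorithms. The lower bounds are in
Section~\ref{sec:lb} and the upper bounds in Section~\ref{sec:ub}.
Section~\ref{sec:concl} lists remaining questions.

\section{The Algorithms and Previous Work}
\label{sec:bg}

The definitions below restate those of \cite{CMN15}. Lists run from top to
bottom, and the {\em depth} of a page is its position, starting from 1. A
circular list is written with its tail on top and its head at the bottom.

\paragraph*{The \LRU\ and \CLOCK\ Algorithms.}
\LRU\ puts each requested page on top of its list and evicts from the bottom.
\CLOCK\ responds to a hit by marking the page. On a fault with a full cache,
it {\em recycles} the bottom page (unmarks it and moves it to the top) until
the bottom page is unmarked, and evicts that page. The requested page is put
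on top, unmarked.

\paragraph*{The Structure Shared by \ARC\ and \CAR.}
The cached pages form two lists $T_1$ and $T_2$. Names of evicted pages form
two history lists $B_1$ and $B_2$. The list $L_i$ is $T_i$ followed by $B_i$,
and the sizes are $t_i$, $b_i$ and $\ell_i$. A parameter $p$, initially 0, is
the target for $t_1$. A fault on a page of $B_i$ is a {\em $B_i$ hit}, or
{\em history hit}. Any other fault is a {\em full miss}. There are three
common operations.
\begin{itemize}
\item To {\em demote} from $T_i$, move its bottom page to the top of $B_i$.
  This leaves $L_i$ unchanged.
\item To {\em adapt}, set $p\gets\min(p+1,N)$ on a $B_1$ hit and
  $p\gets\max(p-1,0)$ on a $B_2$ hit.
\item To {\em trim}, discard the bottom page of $L_1$ if $\ell_1=N$.
  Otherwise, discard the bottom page of $L_2$ if $\ell_1+\ell_2=2N$.
\end{itemize}

\paragraph*{The \ARC\ Algorithm.}
Let $x$ be the requested page. On a hit, move $x$ to the top of $T_2$. On a
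history hit, adapt, call \Replace, and move $x$ to the top of $T_2$. On a
full miss, trim, call \Replace\ if $t_1+t_2=N$, and put $x$ on top of $T_1$.
\Replace\ demotes from $T_1$ if $t_1>p$, or if $t_1=p\ge1$ and $x\in B_2$.
Otherwise it demotes from $T_2$. We regard all pages of \ARC\ as unmarked.

\paragraph*{The \CAR\ Algorithm.}
On a hit, mark $x$. On a fault, first call \Replace\ if $t_1+t_2=N$. Then, on
a history hit, adapt and move $x$ to the top of $T_2$. On a full miss, trim
and put $x$ on top of $T_1$. In both cases $x$ is unmarked. \Replace\
examines the bottom page of $T_1$ if $t_1\ge\max(1,p)$, and that of $T_2$
otherwise. If this page is unmarked, it is demoted. If it is marked, it is
unmarked and moved to the top of $T_2$, and \Replace\ starts again.

\medskip\noindent
The following properties of both algorithms are immediate.
\begin{enumerate}
\item[(P1)] The history is empty until the cache fills. From then on,
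  $t_1+t_2=N$ between requests.
\item[(P2)] Always $\ell_1\le N$. A page is discarded from $L_1$ only if
  $\ell_1=N$, and from $L_2$ only if $\ell_2>N$.
\item[(P3)] A page is demoted from $T_1$ only if $t_1\ge p$ at that moment.
\end{enumerate}

\paragraph*{Other Related Work.}
Roughgarden \cite{Rou20} surveys analysis with unequal resources. Young
\cite{You94} showed that such paging bounds yield good guarantees at equal
sizes for most cache sizes. Competitive analyses exist for other mixtures of
recency and frequency, including \textsc{Lrfu} \cite{CKZ02} and \LRU-2
\cite{BEL06}. Recent work measures the behavior of \ARC\ on repeated scans
\cite{ZY26} and models \CLOCK\ under stochastic traffic \cite{WDV26}.

\section{Lower Bounds on the Competitive Ratios}
\label{sec:lb}

In each proof we bound $C_{\OPT}$ by describing an offline schedule. Terms
written $O(\cdot)$ do not grow with the length of the sequence.

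\subsection{Lower Bounds for \ARC\ and \CAR}

\begin{theorem}
\label{thm:lb}
For $2\le h\le N$, both $\rho_{\ARC}$ and $\rho_{\CAR}$ are at least $3/2$, and
\[
  \rho_{\ARC}\ge\frac{3N}{2(N-h+4)},\qquad
  \rho_{\CAR}\ge\frac{3(N+h-4)}{2(N-h+4)}.
\]
\end{theorem}

We use a pattern of three requests that occurs once per phase in the $N+1$
bound of \cite{CMN15}. There it begins with a page that \OPT\ has to fetch.
Our idea is to fill $B_1$ with pages that are never requested again. The
algorithm then forgets useful pages almost as soon as it evicts them, and the
pattern can run continuously on only $N+2$ pages.

\begin{proof}
Fix disjoint sets $W$ of $N+2$ pages and $J$ of $N-1$ pages. A configuration
is {\em ready} if
\[
  T_1=\emptyset,\quad t_2=N,\quad B_1=J,\quad b_2\le1,\quad
  L_2\subseteq W,\quad p\le1 .
\]
To reach one, request $N$ pages of $W$, each twice in succession. Then
request each page of $J$ once. In both algorithms, the first page of $J$
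leaves $N-1$ pages of $W$ in $T_2$ and one in $B_2$. Each later page of $J$
demotes its predecessor. Finally request the page in $B_2$, which demotes the
last page of $J$. Nothing has been discarded, and no page is marked.

A {\em round} starts from a ready configuration. It requests a page
$x\in W\setminus L_2$, then the page $y$ that this request demotes, and then
$x$ again. Table~\ref{tab:round} shows the effect on either algorithm. If
$B_2$ is nonempty at the start, then $\ell_1=N-1$ and $\ell_1+\ell_2=2N$, so
the first request discards its page. All three requests are faults, and the
final configuration is ready.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
Request & Type & Demotes from & $p$ & $T_1$ & $t_2$ & $B_1$ & $b_2$\\ \hline\hline
(start) & & & $\le1$ & $\emptyset$ & $N$ & $J$ & $\le1$\\ \hline
$x$ & full miss & $T_2$ & $\le1$ & $\{x\}$ & $N-1$ & $J$ & 1\\ \hline
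$y$ & $B_2$ hit & $T_1$ & 0 & $\emptyset$ & $N$ & $J\cup\{x\}$ & 0\\ \hline
$x$ & $B_1$ hit & $T_2$ & 1 & $\emptyset$ & $N$ & $J$ & 1\\ \hline
\end{tabular}
\caption{The configuration after each request of a round.}
\label{tab:round}
\end{table}

Choose $h-2$ pages of $W$ and call them {\em pinned}. The other $s=N-h+4$
pages of $W$ are {\em loose}. The second and third requests of a round each
insert a page into $T_2$. For \CAR\ only, we repeat such a request at once if
its page is loose. This marks the page and does not affect the table.

Run $r$ rounds, and let $k\le2r$ be the number of insertions of loose pages.
The offline schedule holds the pinned pages permanently, and uses its other
two slots for $x$ and $y$. Hence
\begin{equation}
\label{eq:lb}
  C_A\ge3r,\qquad C_{\OPT}\le k+O(N).
\end{equation}
This already gives the bound $3/2$.

Call each demotion or recycling of the bottom page of $T_2$ a {\em turn}. A
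page put on top of $T_2$ is always the $N$th from the bottom. It is therefore
present for $N$ turns, the last of which demotes or recycles it. At most $s$
loose pages are present at any turn. We count pairs consisting of a turn and
a loose page present at it.

\ARC\ makes $2r$ turns, so $Nk\le2rs+O(N^2)$. In \CAR\ an inserted loose page
is recycled once, and an inserted pinned page is not recycled. So a loose
page stays for $2N$ turns, and there are at most $2r+k$ turns. Thus
$2Nk\le(2r+k)s+O(N^2)$, that is, $(N+h-4)k\le2rs+O(N^2)$. Substitute these
bounds in (\ref{eq:lb}) and let $r\to\infty$.
\end{proof}

\subsection{Lower Bound for \CLOCK}

\begin{theorem}
\label{thm:clocklb}
For $2\le h\le N$, we have $\rho_{\CLOCK}\ge(N+h-1)/(N-h+1)$.
\end{theorem}

\begin{proof}
We modify the phases of \cite{ST85}. Put $g=h-1$ and $m=N-g$. At the start of
a phase, the top $m$ pages are marked. The bottom $g$ pages are unmarked and
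are in the offline cache. Requesting $g$ pages once and then $m$ pages twice
produces such a configuration.

Let $S$ consist of the bottom $g$ pages and one new page. Request the page of
$S$ that \CLOCK\ lacks, $2g+1$ times in all. The first $g$ faults evict pages
of $S$ and bring the marked pages to the bottom. The next fault recycles all
$m$ marked pages, so faults $g+1,\dots,2g$ again evict pages of $S$. The last
fault evicts one of the $m$ recycled pages. Repeat the last request to mark
its page. Then request $m-1$ new pages, each twice in succession. These evict
the other recycled pages and restore the starting configuration.

\CLOCK\ has $2g+m=N+h-1$ faults. The offline schedule fetches the new page of
$S$. It then serves the other $m-1$ new pages in the slot of the last
requested page of $S$. It has $m=N-h+1$ faults.
\end{proof}

Theorem~6 of \cite{CMN15} claims the smaller ratio $N/(N-h+1)$ for this
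algorithm. Its proof omits the insertion of the requested page, which raises
the rank, as defined there, of every marked page.

\subsection{Other Constant Learning Rates Do Not Beat $3/2$}

\begin{theorem}
\label{thm:rates}
Let $\alpha,\beta>0$ be real. Modify \ARC\ so that it adapts by
$p\gets\min(p+\alpha,N)$ on a $B_1$ hit and by $p\gets\max(p-\beta,0)$ on a
$B_2$ hit. If $N\ge h\ge\alpha+\beta+5$, its ratio is at least
\[
  \frac{\alpha+2\beta}{\beta+\min(\alpha,\beta)} .
\]
This equals $3/2$ if $\alpha=\beta$ and is larger otherwise.
\end{theorem}

\begin{proof}
Fix $\tau$ with $\beta\le\tau\le N-\alpha-2$. Fill $T_2$ by requesting $N$
pages twice each. From then on, request the top page of $B_2$ if $p\ge\tau$.
If $p<\tau$, request a page of $B_1$, or a new page if $B_1$ is empty.

The list $T_1$ grows only when $t_1\le p<\tau$, and $L_1$ grows only when
$B_1$ is empty. Hence $\ell_1<\tau+2<N$, and nothing is discarded from $L_1$.
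The first $B_1$ hit makes $\ell_2>N$. A request that discards from $L_2$ ends
with $\ell_2=2N-\ell_1>N$. So $B_2$ is nonempty whenever we need it.

Let $D$, $H_1$ and $H_2$ count the full misses, $B_1$ hits and $B_2$ hits
after the initial filling. By the choice of $\tau$, no update of $p$ is
truncated. Both $D-H_1=\ell_1$ and $\alpha H_1-\beta H_2=p$ are bounded.
Therefore $D:H_1:H_2$ tends to $\beta:\beta:\alpha$.

First take $\tau=\beta$. Then $\ell_1\le h-1$, so the offline schedule can
hold all of $L_1$. It pays for no $B_1$ hit, and the ratio is at least
$(\alpha+2\beta)/(\alpha+\beta)$.

Now take $\tau=N-\alpha-2$. Once $p$ reaches $\tau$, it stays at least
$\tau-\beta$. The list $T_1$ shrinks only by demotions, and infinitely many
occur. By (P3), eventually $t_1\ge\tau-\beta-1$ always holds. The top page of
$B_2$ then has depth $t_2+1\le\alpha+\beta+4\le h-1$ in $L_2$. An offline
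schedule that holds the top $h-1$ pages of $L_2$ pays for no further $B_2$
hit. The ratio is at least $(\alpha+2\beta)/(2\beta)$.
\end{proof}

\subsection{A Lower Bound for Every History-Driven Rule}

A {\em history-driven rule} chooses an initial $p\in[0,N]$, and a new
$p\in[0,N]$ at each history hit. The choice is any deterministic function of
$N$, $h$ and the requests so far. The rest of \ARC\ is unchanged. In
particular, a scan of new pages cannot alter $p$.

\begin{theorem}
\label{thm:rule}
Let $h\ge2$ and $N\ge3h$. With any history-driven rule, \ARC\ has ratio at
least $1+2(h-1)/(N+3h)$. This exceeds $\rho_{\LRU}$ if $N\ge5h$.
\end{theorem}

\begin{proof}
Put $g=h-1$ and $\theta=\lceil(N-g)/2\rceil$, so that $g\le\theta\le N-g$.
Each phase starts with a full cache and $t_1\le\theta$. The offline cache
holds the set $S$ of the top $g$ pages of $L_2$. Requesting $N$ pages twice
each sets this up. The phase depends on the current value of $p$.

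If $p<\theta$, request $g+\theta$ new pages, and redefine $S$ as the first
$g$ of them. Here $t_1$ does not decrease and stays at most $\theta$, so $S$
is pushed out of $T_1$. Since $g+\theta\le N$, it lies in $B_1$.

If $p\ge\theta$, request $\theta-t_1$ new pages once each. Then request
$N-\theta$ new pages, each twice in succession. Every demotion is from $T_2$.
At the end $t_1=\theta$, and $T_2$ consists of the last $N-\theta$ pages. The
pages of $S$ have depth at most $g+N-\theta\le N$ in $L_2$. By (P2), they lie
in $B_2$.

In either case, close the phase by requesting the pages of $S$. These $g$
requests are history hits, and they put $S$ on top of $L_2$. They do not
raise $t_1$, and they lower it by at most $g$.

Consequently, in $r$ phases the quantities $\theta-t_1$ of the second case
sum to at most $\theta+gr$. The number $X$ of new pages satisfies
\[
  X\le r\max(g+\theta,N-\theta)+\theta+gr\le r(N+3h)/2+N .
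\]
The offline schedule holds $S$ and uses one slot for everything else. Thus
$C_{\OPT}\le X+N$, while the algorithm has at least $X+gr$ faults. Let
$r\to\infty$. The last claim follows from $\rho_{\LRU}=1+(h-1)/(N-h+1)$.
\end{proof}

\section{Upper Bounds Using Potential Functions}
\label{sec:ub}

\subsection{The common framework}

Fix a request sequence and an optimal schedule. We use the standard
description of a schedule by the intervals between requests to the same page
(see \cite{You94}). After a request to $q$, call $q$ {\em kept} if it is
requested again and its next request is a hit for \OPT. Otherwise call it
{\em lost}. This status lasts until the next request to $q$. Two facts follow.
\begin{enumerate}
\item[(O1)] Exactly $C_{\OPT}$ requests leave their page lost. Indeed, the
  other requests correspond one to one with the hits of \OPT.
\item[(O2)] While $x$ is being served, at most $h-1$ other pages are kept,
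  since they share the cache of \OPT\ with $x$. So at most $h$ pages are kept
  at any time.
\end{enumerate}

As in \cite{CMN15}, our potentials contain a sum of ranks, here taken over
the lost pages. We divide the service of a request into steps. The requested
page takes its new status in the step that moves, inserts or marks it. The
{\em gain} of a step is the decrease in the potential, not counting the new
rank of the requested page. Suppose that the potential is nonnegative and
initially 0, and that ranks are at most $K$. Then (O1) gives
\begin{equation}
\label{eq:gain}
  \text{total gain}\ \le\ K\,C_{\OPT}.
\end{equation}
We write $z^+$ for $\max(z,0)$.

\subsection{Analyzing \CLOCK}

\begin{theorem}
\label{thm:clockub}
For $1\le h\le N$, we have $\rho_{\CLOCK}\le(N+h-1)/(N-h+1)$.
\end{theorem}

\begin{proof}
A cached page at depth $d$ has rank $N+1-d$ if it is unmarked, and $N+h-d$ if
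it is marked. The potential is the sum of the ranks of the lost cached pages,
and $K=N+h-1$. Hits and the first $N$ faults have nonnegative gain.

During a later fault, at most $h-1$ cached pages are kept. Recycling a page
raises its rank from $h$ to $N$. It lowers by one the ranks of the other
$N-1$ pages, of which at least $N-h$ are lost. So its gain is nonnegative.
The eviction and insertion together lower the contribution of every lost
cached page by one, and so gain at least $N-h+1$. Now apply (\ref{eq:gain}).
\end{proof}

\subsection{Analyzing \ARC\ and \CAR}

\begin{theorem}
\label{thm:ub}
For $1\le h\le N-4$,
\[
  \rho_{\ARC}\le\frac{3N}{2(N-h-1)},\qquad
  \rho_{\CAR}\le\frac{3(N+h)}{2(N-h-1)} .
\]
\end{theorem}

We treat both algorithms at once. On a history hit in \ARC, we move the
requested page before carrying out the demotion. This does not change the
outcome. In both algorithms, the adaptation and the move then form one step,
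which we call a {\em $B_1$ step} or a {\em $B_2$ step}. A {\em promotion} is
a step that moves a page from $T_1$ to the top of $T_2$. It occurs on a hit
in \ARC, and inside \Replace\ in \CAR.

We first set aside the effects of starting empty. A promotion or $B_1$ step
is {\em exceptional} if $\ell_2<N$ just before it. A $B_2$ step is
exceptional if $t_1>p+1$ at the start of its request.

\begin{lemma}
\label{lem:exc}
At most $2N$ steps are exceptional.
\end{lemma}

\begin{proof}
Promotions and $B_1$ steps increase $\ell_2$. By (P2), no discard takes
$\ell_2$ below $N$. So at most $N$ of these steps are exceptional.

Now follow $e=t_1-p$ from request to request, starting when the cache fills.
At that time $p=0$ and $e\le N$. Hits and $B_1$ hits do not increase $e$. A
full miss or $B_2$ hit increases $e$ by at most one. If $e\ge1$, such a
request removes a page from $T_1$, and so does not increase $e$.

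Hence the requests that start with $e\ge2$ form an initial segment, during
which $e$ never increases. In this segment, every $B_1$ hit decreases $e$,
and so does every $B_2$ hit with $p=0$. There are at most $N$ of these in
total. Every other $B_2$ hit cancels an increment of $p$ made by an earlier
$B_1$ hit. So the segment contains at most $N$ $B_2$ hits.
\end{proof}

\paragraph*{The potential function.}
Put $\mu=N-h$. For $q\in L_2$, let $d(q)$ be its depth in $L_2$. For
$q\in L_1$, let $j(q)\le h$ be the number of unmarked kept pages below $q$ in
$L_1$. Pages enter $L_1$ at the top and are never reordered within it. An
unmarked page of $L_1$ has not been requested since it entered. Therefore
$j(q)$ never increases while $q$ is in $L_1$. Define
\[
  R[q]=\begin{cases}
    (N+1-d(q))^+ & \text{if $q\in L_2$ is unmarked},\\
    N+h+1-d(q)   & \text{if $q\in T_2$ is marked},\\
    \mu+j(q)     & \text{if $q\in L_1$ is unmarked},\\
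    N+j(q)       & \text{if $q\in T_1$ is marked}.
  \end{cases}
\]
Ranks are at most $K$, where $K=N$ for \ARC\ and $K=N+h$ for \CAR. Let $u$ be
the number of kept pages in $B_1$, and put
\[
  V=\sum_{i=0}^{p-1}\min(\mu,i),\qquad
  \kappa=\big(\min(\mu,p)-1-t_1\big)^+ .
\]
The potential is
\begin{equation}
\label{eq:phi}
  \boxed{\ \Phi=\sum_{q\in L_1\cup L_2,\ q\text{ lost}}R[q]\ +\ V\ +\ u\kappa\ }
\end{equation}
It is nonnegative and initially 0.

The potentials of \cite{CMN15} contain a term linear in $p$. The term $V$
stores only what future $B_2$ hits can need, which is little when $p$ is
small. It must be paid for at $B_1$ hits. The quantities $j(q)$ and $u\kappa$
supply the payment when the $B_1$ hit costs \OPT\ nothing.

\begin{lemma}
\label{lem:gain}
A step that is not exceptional has gain at least
\begin{itemize}
\item $\mu$, if it is a discard from $L_1$, a promotion or a $B_1$ step;
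\item $2\mu$, if it is a $B_1$ step that starts with $p=N$;
\item $\mu-2$, if it is a $B_2$ step;
\item $0$, in all other cases.
\end{itemize}
An exceptional step falls short of its bound by at most $N$.
\end{lemma}

\begin{proof}
Quantities refer to the state before the step. We repeatedly use the
following observation. When a page of $L_2$ at depth at most $N$ is pushed
down one place, its rank falls by one.

\paragraph*{Case 1: A page $z$ is discarded from $L_1$.}
Here $\ell_1=N$, and $z$ is unmarked and at the bottom. If $z$ is lost, its
rank $\mu$ leaves the sum. If $z$ is kept, at least $\mu$ of the other pages
of $L_1$ are lost, and $j$ falls by one for each. If $z\in B_1$, then
$\kappa$ is unchanged and $u$ does not grow. If $z\in T_1$, then $B_1$ is
empty and $u=0$. The gain is at least $\mu$.

\paragraph*{Case 2: A page is promoted.}
The top $N$ pages of $L_2$ are pushed down. By (O2), at most $h-u$ of them
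are kept, so this gains at least $\mu+u$. The value $\kappa$ rises by at most
one, which costs at most $u$. In \ARC\ the promoted page is the requested
one, so its new rank is not counted. In \CAR\ its rank changes from $N+j$ to
$N$. The gain is at least $\mu$.

\paragraph*{Case 3: A $B_1$ step for the page $x$.}
Let $w$ be the number of kept pages in $T_1$. At most $h-u-w$ of the top $N$
pages of $L_2$ are kept, so pushing them down gains at least $\mu+u+w$. The
value $\kappa$ rises by at most one. For the moment we ignore $V$.

If $x$ is lost, its old rank, at least $\mu$, leaves the sum. The term
$u\kappa$ rises by at most $u$. The gain is at least $2\mu$.

If $x$ is kept, then $j$ falls by one for each of the $t_1-w$ lost pages of
$T_1$. The term $u\kappa$ rises by at most
$(u-1)(\kappa+1)-u\kappa=u-1-\kappa$. The gain is at least
\[
  (\mu+u+w)+(t_1-w)-(u-1-\kappa)=\mu+(t_1+1+\kappa)\ge\mu+\min(\mu,p).
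\]

Either way, the gain apart from $V$ is at least $\mu+\min(\mu,p)$. If $p<N$,
then $V$ rises by $\min(\mu,p)$, which leaves $\mu$. If $p=N$, then $V$ is
unchanged, which leaves $2\mu$.

\paragraph*{Case 4: A $B_2$ step for the page $x$.}
At the start of the request, $t_2=N-t_1\ge N-p-1$. All these pages still lie
above $x$ in $L_2$ when $x$ is moved. So the top $(N-p-1)^+$ pages of $L_2$
are pushed down, and at least $(\mu-p-1)^+$ of them are lost. The term
$u\kappa$ does not rise. If $p=0$, the gain is at least $\mu-1$. Otherwise
$V$ falls by $\min(\mu,p-1)$, and the gain is at least
\[
  (\mu-p-1)^+ +\min(\mu,p-1)\ge\mu-2 .
\]

\paragraph*{Case 5: The remaining steps.}
\begin{itemize}
\item Putting the requested page on top of $T_1$ changes no other rank and
  does not raise $u\kappa$.
\item A demotion changes no rank. If it is from $T_2$, then $u\kappa$ is
  unchanged. If it is from $T_1$, then $\kappa=0$ afterwards, by (P3).
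\item A discard from $L_2$ can only remove a term of the sum.
\item A hit in \CAR, or a hit on $T_2$ in \ARC, raises the rank of no other
  page and leaves $u\kappa$ unchanged.
\item Recycling the bottom page of $T_2$ in \CAR\ changes its rank from
  $N+h+1-t_2$ to $N$. This is an increase of $t_2-1-h$. The other $t_2-1$
  pages of $T_2$ are pushed down, and at least $t_2-1-h$ of them are lost.
\end{itemize}
Each of these steps has nonnegative gain.

\medskip
We assumed that a step was not exceptional only when counting the pages
pushed down in Cases 2 to 4. Each of those counts is at most $N$, which
proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $D$, $H_1$ and $H_2$ count the full misses, $B_1$ hits and $B_2$ hits, so
that $C_A=D+H_1+H_2$. Let $E$ count the $B_1$ hits with $p=N$.

Exactly $D$ pages enter $L_1$. All but at most $N$ of them leave it, each by
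a discard, a promotion or a $B_1$ step. Lemmas~\ref{lem:exc}
and~\ref{lem:gain} and inequality (\ref{eq:gain}) give
\begin{equation}
\label{eq:key}
  \mu(D+E)+(\mu-2)H_2\le K\,C_{\OPT}+3N^2 .
\end{equation}

It remains to bound $H_1$. Each $B_1$ hit removes a page from $L_1$, so
$H_1\le D$. The parameter $p$ is incremented $H_1-E$ times and decremented at
most $H_2$ times, so $H_1\le H_2+E+N$. Add these two inequalities with
weights $\mu+2$ and $\mu-4\ge0$, which sum to $2\mu-2$. Using (\ref{eq:key}),
we obtain
\begin{align*}
  (2\mu-2)\,C_A
  &\le 3\mu D+3(\mu-2)H_2+(\mu-4)(E+N)\\
  &\le 3K\,C_{\OPT}+10N^2 .
\end{align*}
Hence $\rho_A\le 3K/(2(N-h-1))$, as claimed.
\end{proof}

\subsection{Analyzing \ARC\ with a Fixed Even Split}

Consuegra et al.\ showed that \ARC\ with a fixed $0<p<N$ is not competitive
when $h=N$. When $N/h$ is large, however, a fixed $p$ matches
Theorem~\ref{thm:rule} to first order in $(h-1)/N$.

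\begin{theorem}
\label{thm:fixed}
Let $n=\lfloor N/2\rfloor>h$. With $p$ fixed at $n$, \ARC\ has ratio at most
$1+(h-1)/(n-h)$.
\end{theorem}

\begin{proof}
A page leaves the cache only from the bottom of a list $T_i$ with $t_i\ge n$.
Consider a fault on a page $x$ that is a hit for \OPT. Let $I$ be the open
interval since the previous request to $x$. Then $x$ is kept throughout $I$.
When \ARC\ evicted $x$, at least $n-1$ pages lay above it, all last requested
within $I$. By (O2), at least $n-h$ of them were lost. So $I$ contains at
least $n-h$ requests that leave their page lost.

By (O2) again, a request lies in at most $h-1$ such intervals. By (O1), there
are thus at most $(h-1)\,C_{\OPT}/(n-h)$ such faults. The other faults of
\ARC\ number at most $C_{\OPT}$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

With learning rate 1, $h\ge2$ and $N-h\to\infty$, adaptation multiplies the
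competitive ratios of both \LRU\ and \CLOCK\ by $3/2$. This fixes the leading
constants in the bounds of \cite{CMN15} for unequal caches. Our lower and
upper bounds do not meet when $N-h$ is bounded.

Two questions about the design of such algorithms remain. First,
Theorems~\ref{thm:rule} and~\ref{thm:fixed} identify the best history-driven
ratio only as $N/h\to\infty$. What is it for a fixed value such as $N/h=2$?
Second, the even split is asymptotically optimal for small $h/N$ but is not
competitive for $h=N$. Can one rule, which does not know $h$, be near the
best for every $h$?

\begin{thebibliography}{CMN+15}

\bibitem[BEL06]{BEL06}
J.~Boyar, M.~R. Ehmsen, and K.~S. Larsen.
Theoretical evidence for the superiority of LRU-2 over LRU for the paging
problem. In {\em Proc. WAOA}, 2006.

\bibitem[BM04]{BM04}
S.~Bansal and D.~S. Modha.
CAR: Clock with adaptive replacement.
In {\em Proc. USENIX FAST}, pages 187--200, 2004.

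\bibitem[CKZ02]{CKZ02}
E.~Cohen, H.~Kaplan, and U.~Zwick.
Competitive analysis of the LRFU paging algorithm.
{\em Algorithmica}, 33(4), 2002.

\bibitem[CMN+15]{CMN15}
M.~E. Consuegra, W.~A. Martinez, G.~Narasimhan, R.~Rangaswami, L.~Shao, and
G.~Vietri. Analyzing adaptive cache replacement strategies.
arXiv:1503.07624, 2015. Theorem numbers refer to the version of April 2017.

\bibitem[MM03]{MM03}
N.~Megiddo and D.~S. Modha.
ARC: A self-tuning, low overhead replacement cache.
In {\em Proc. USENIX FAST}, pages 115--130, 2003.

\bibitem[Rou20]{Rou20}
T.~Roughgarden. Resource augmentation. arXiv:2007.13234, 2020.

\bibitem[ST85]{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
{\em Commun. ACM}, 28(2):202--208, 1985.

\bibitem[WDV26]{WDV26}
Y.~Wang, P.~Desnoyers, and B.~Van Houdt.
TTL approximations for a family of CLOCK-like cache replacement policies.
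arXiv:2611.24549, 2026.

\bibitem[You94]{You94}
N.~Young. The $k$-server dual and loose competitiveness for paging.
{\em Algorithmica}, 11(6):525--541, 1994.

\bibitem[ZY26]{ZY26}
Y.~Zheng and J.~Yang.
SR-Gadgets: Make scan-resistant caching practical.
arXiv:2609.30468, 2026.

\end{thebibliography}
\end{document}
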